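\documentclass[10pt]{article}
\usepackage[a4paper,left=30mm,top=35mm,body={155mm,235mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A sharp limit on the convergence order of quasi-tangential steps for redundant constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interior point method of Qiu and Chen penalizes the null space constraint of the tangential subproblem. We study how far it can be improved when linear independence of the equality constraints is replaced by a local error bound. Let $q=1.5213\ldots$ be the real root of $q^3=q+2$. We construct a polynomial problem in three variables on which, from an open set of starting points, no choice of penalty factors and step lengths gives a local convergence order above $q$. This assumes exact Hessians, bounded multiplier estimates, and that every step satisfies the method's relative bound on the null space violation. The lower bound holds at all accuracies when the variables are free, and down to an explicit accuracy when they have bounds. Conversely, explicit penalty and barrier parameters attain R-order $q$ under the error bound, second order sufficiency and nondegeneracy of the active bounds. We also show that the error bound suffices at feasible limit points for the inner loop to have a KKT accumulation point, provided that infeasible limit points are regular, the Hessian approximations are bounded and uniformly positive definite, and the iterates stay in a compact subset of the open orthant.
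\end{abstract}

\textbf{keywords:} Constrained optimization; Interior point method; Quasi-tangential subproblem; Error bound; Order of convergence; Lower bound

\section{Introduction}

This paper concerns the limits of a step computation for the nonlinear program
\begin{equation}\label{nlp}
\min\ f(x)\quad\textrm{s.t.}\quad c(x)=0,\quad x\geq0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are three times continuously differentiable. Interior point methods approach \eqref{nlp} through the barrier problems
\begin{equation}\label{bar}
\min\ \varphi^\mu(x)=f(x)-\mu\sum_{i=1}^n\ln x^{(i)}\quad\textrm{s.t.}\quad c(x)=0.
\end{equation}
Methods of Byrd--Omojokun type \cite{Omo} split each step into a normal step and a tangential step $t$ with $\nabla c_k^Tt=0$. Qiu and Chen \cite{QC} replace this equation by the penalty term $\|\nabla c_k^Tt\|^2/(2\nu_k)$, and globalize the resulting \emph{quasi-tangential} step by a trust funnel \cite{GT}. Their convergence theory assumes the linear independence constraint qualification (LICQ) and contains no rate. Their normal step, however, is designed for rank deficient Jacobians, with reference to the fast convergence of the Levenberg--Marquardt method under an error bound \cite{YF}. It is therefore natural to ask whether the whole method converges under an error bound, and how fast it can be made by a better choice of $\nu_k$.

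The quasi-tangential step is closely related to Newton's method for the optimality conditions of the quadratic penalty function; see Biggs \cite{Biggs}, Gould \cite{Gould} and Forsgren and Gill \cite{FG}. Under LICQ, a small enough $\nu_k$ makes it a harmless perturbation of the SQP step, so order two is available. The closest work known to us is that of Armand, Benoist, Omheni and Pateloup \cite{ABOP}. They prove superlinear convergence of a primal-dual quadratic penalty method under standard assumptions, and give numerical evidence that the penalty regularizes problems with rank deficient Jacobians. Stabilized SQP centers the penalty at the current multiplier, and converges quadratically under second order sufficiency without LICQ \cite{Wright,Hager,FS}; see \cite{WWH} for recent work on its primal rate. These results do not determine what the quasi-tangential step can achieve on redundant constraints.

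We show that the answer is given by
\[
q=1.5213\ldots,\qquad q^3=q+2 .
\]
Our example maximizes one coordinate on the unit sphere in $\R^3$, with two redundant multiples of the sphere equation added. Consider runs near the solution with exact Hessians and bounded multiplier estimates, in which the tangential step undoes at most a fixed fraction of the normal step's progress. The last requirement is condition \eqref{force} below, which \cite{QC} imposes on $h$-iterations. From an open set of starting points, every such run satisfies $\|x_k-x^*\|\geq\theta^{q^k}$ with $\theta>0$ (Theorem \ref{lower}). The penalty factors and step lengths may be chosen with full knowledge of the problem. The estimate holds for all $k$ if the variables are free. If there are bounds at distance about $R$, it holds down to an accuracy proportional to $1/R$, for any bounded sequence of barrier parameters.

The main difficulty is that a well chosen $\nu_k$ can make the leading error terms cancel. We rule this out by following the determinant of the tangential error and the redundant multiplier. Like the classical Wronskian of a three-term recurrence, it obeys a scalar product formula.

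The constant $q$ is exact. At every solution satisfying the error bound, second order sufficiency and nondegeneracy of the active bounds, explicit sequences $\nu_k,\mu_k$ give R-order $q$ locally (Theorem \ref{upper}). The loss of order two comes with a gain in robustness. Under Assumption \ref{assA}, which requires only the error bound at feasible limit points, the unchanged inner loop has a KKT accumulation point (Theorem \ref{global}). Exact null space steps do not have this property.

Section 2 recalls the algorithm and the structure implied by an error bound. Global convergence is treated in Section 3, the lower bound in Section 4, and its attainment in Section 5. Section 6 comments on the scope of the results.

\emph{Notations:} Norms are Euclidean, $\one$ is the vector of ones, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$ and $h(x)=\|c(x)\|$. Within one iteration we often omit the index $k$ and write $+$ for $k+1$. We write $A\lesssim B$ if $A\leq CB$ with a constant $C$ independent of the iteration, and $A\asymp B$ if also $B\lesssim A$. A sequence of errors $e_k\to0$ has R-order $r$ if $e_k\lesssim\vartheta^{r^k}$ for some $\vartheta\in(0,1)$, and Q-order $r$ if $e_{k+1}\lesssim e_k^r$.

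\section{Algorithm Description}

\subsection{The Quasi-Tangential Step}

Everything in this subsection is from \cite{QC}. Let $H_k$ be the Hessian of $f+\lambda_k^Tc$ at $x_k$, or an approximation of it, and put $\tilde W_k=H_k+X_k^{-1}Z_k$. If $\nabla c_k$ has full column rank, the normal step $v_k$ is the least norm solution of $c_k+\nabla c_k^Tv=0$. Otherwise it minimizes $\|c_k+\nabla c_k^Tv\|^2+h_k^\delta\|v\|^2$, with $v_k=0$ if $h_k=0$. We take $\delta\in[1,2)$ and write $\bar c_k=c_k+\nabla c_k^Tv_k$. The quasi-tangential step $t_k$ solves
\begin{equation}\label{qt}
\min_t\ (\nabla\varphi_k^\mu+\tilde W_kv_k)^Tt+\frac12t^T\Big(\tilde W_k+\frac1{\nu_k}\nabla c_k\nabla c_k^T\Big)t .
\end{equation}
In \cite{QC} a multiple of the identity may be added when this matrix is not positive definite. We consider only steps without this shift; in Sections 3 and 5 it is never needed.

Equivalently, $d_k=v_k+t_k$ minimizes $m_k(\,\cdot\,;\nu_k)$, where
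\[
m_k(d;\nu)=(\nabla\varphi_k^\mu)^Td+\frac12d^T\tilde W_kd+\frac1{2\nu}\|c_k+\nabla c_k^Td-\bar c_k\|^2 .
\]
The new multipliers are $\lambda_{k+1}=\nabla c_k^Tt_k/\nu_k$ and $\hat z_{k+1}=\mu X_k^{-1}\one-X_k^{-1}Z_kd_k$. Hence
\begin{align}
\nabla f_k+H_kd_k+\nabla c_k\lambda_{k+1}&=\hat z_{k+1},\label{n1}\\
c_k+\nabla c_k^Td_k&=\nu_k\lambda_{k+1}+\bar c_k,\label{n2}\\
Z_kd_k+X_k\hat z_{k+1}&=\mu\one.\label{n3}
\end{align}
For a problem with free variables, the barrier terms and \eqref{n3} are deleted and $\hat z_{k+1}=0$.

Put $p_k=-(\nabla\varphi_k^\mu)^Td_k$. The relative bound on the null space violation is
\begin{equation}\label{force}
\|\nabla c_k^Tt_k\|\leq\kappa_2(h_k-\|\bar c_k\|),
\end{equation}
which is condition (18) of \cite{QC}. The inner loop, with its stopping tests omitted, is as follows. Its constants satisfy $\kappa_1,\kappa_2,\kappa_h,\bar\kappa_h,\rho,\tau\in(0,1)$, $\sigma_1,\sigma_2>0$ and $\kappa_\sigma>1$.

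\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
\textsc{Algorithm 1: Inner Loop of \cite{QC}}
\begin{description}
\item[Step 0] Take $(x_0,z_0)>0$, $\lambda_0$, $\nu_{-1}>0$ and a positive $h_0^{\max}\geq h_0$. Set $k=0$.
\item[Step 1] Compute $v_k$. Starting from $\nu_k=\nu_{k-1}$, halve $\nu_k$ until one of the following holds.

\emph{$f$-iteration:} $p_k\geq\sigma_1h_k^{\sigma_2}$ and $\|\nabla c_k^Tt_k\|\leq\kappa_1(h_k^{\max}-\|\bar c_k\|)$.

\emph{$h$-iteration:} $p_k<\sigma_1h_k^{\sigma_2}$ and \eqref{force}.
\item[Step 2] Start from the largest $\alpha\in(0,1]$ with $x_k+\alpha d_k\geq(1-\tau)x_k$. Halve $\alpha$ until the test for the current type holds.

\emph{$f$-iteration:} $\varphi^\mu(x_k+\alpha d_k)\leq\varphi_k^\mu-\rho\alpha p_k$ and $h(x_k+\alpha d_k)\leq h_k^{\max}$.

\emph{$h$-iteration:} $h(x_k+\alpha d_k)\leq(1-\rho)h_k+\rho\|c_k+\alpha\nabla c_k^Td_k\|$.
\item[Step 3] Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$. Let $z_{k+1}^{(i)}$ be the number nearest to $\hat z_{k+1}^{(i)}$ with $x_{k+1}^{(i)}z_{k+1}^{(i)}\in[\mu/\kappa_\sigma,\kappa_\sigma\mu]$.
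\item[Step 4] After an $h$-iteration set $h_{k+1}^{\max}=\max\{\kappa_hh_k^{\max},\bar\kappa_hh_k+(1-\bar\kappa_h)h_{k+1}\}$. Otherwise set $h_{k+1}^{\max}=h_k^{\max}$. Increase $k$ and return to Step 1.
\end{description}}}

\medskip
By construction, $h_k^{\max}$ is nonincreasing and $h_k\leq h_k^{\max}$.

\subsection{Constraints With An Error Bound}

We say that the \emph{error bound} holds at a zero $x^*$ of $c$ if $\operatorname{dist}(x,c^{-1}(0))\lesssim h(x)$ near $x^*$. It holds whenever $\nabla c(x^*)$ has full column rank. It is known to make $c^{-1}(0)$ locally a manifold \cite{BI}. We need this fact in the following form.

\begin{lemma}\label{struct}
Let the error bound hold at $x^*$. After an orthogonal change of coordinates in $\R^m$, we have $c=(c^a,c^b)$ near $x^*$, where $A=\nabla c^a$ has full column rank and
\begin{equation}\label{phi}
c^b=\Phi c^a,\qquad \nabla c^b=A\Phi^T+B,\qquad \Phi\in C^2,\quad\Phi(x^*)=0,\quad\|B\|\lesssim h .
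\end{equation}
Moreover, the vector $\bar v=-A(A^TA)^{-1}c^a$ and the residual $\bar c$ of the normal step satisfy
\begin{equation}\label{vbar}
\|\bar v\|\lesssim h,\qquad\|c+\nabla c^T\bar v\|\lesssim h^2,\qquad\|\bar c\|\lesssim h^2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose the coordinates so that $A(x^*)$ has full column rank and $\nabla c^b(x^*)=0$. Let $x$ be close to $x^*$ with $c^a(x)=0$, and let $\bar x$ be a nearest zero of $c$. Since $\nabla c^b$ is small,
\[
\|x-\bar x\|\leq C\|c^b(x)-c^b(\bar x)\|\leq\tfrac12\|x-\bar x\|.
\]
Thus $c^b$ vanishes wherever $c^a$ does. Use $c^a$ as part of a local coordinate system and integrate the derivative of $c^b$ along these coordinates. This gives $c^b=\Phi c^a$ with $\Phi\in C^2$. The product rule gives the formula for $\nabla c^b$, and $\nabla c^b(x^*)=0$ gives $\Phi(x^*)=0$.

The first two estimates in \eqref{vbar} follow from the definition of $\bar v$ and from $c+\nabla c^T\bar v=(0,B^T\bar v)$. If $\nabla c$ has full column rank or $h=0$, then $\bar c=0$. Otherwise, comparison with $\bar v$ gives $h^\delta\|v\|^2\lesssim h^4+h^{2+\delta}$, so $\|v\|\lesssim h$. By \eqref{phi} and the optimality of $v$,
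\[
\bar c^b=\Phi\bar c^a+B^Tv,\qquad A\bar c^a+\nabla c^b\bar c^b=-h^\delta v .
\]
As $\nabla c^b$ is small and $\delta\geq1$, these equations imply $\|\bar c\|\lesssim h^2$.
\end{proof}

\section{Global convergence analysis}

We first show that the error bound is a natural setting for the method. In this section $\mu$ is fixed.

\begin{assumption}\label{assA}
Algorithm 1 generates an infinite sequence with the following properties.
\begin{itemize}
\item[(A1)] $\{x_k\}$ lies in a compact subset of the open positive orthant.
\item[(A2)] The matrices $H_k$ are bounded and uniformly positive definite.
\item[(A3)] The error bound holds at each accumulation point with $c=0$, and $\nabla c$ has full column rank at each other accumulation point.
\end{itemize}
\end{assumption}

Here (A3) weakens the constraint qualification of \cite{QC}, while (A1) and (A2) are stronger than the corresponding hypotheses there. Positive definiteness on the null space of $\nabla c_k^T$ would now say too little, since that space may be $\{0\}$ off the feasible set.

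By Step 3, the matrices $\tilde W_k$ are bounded and uniformly positive definite. By (A3), compactness and \eqref{vbar}, we have $\|\bar c_k\|\leq h_k/2$ for large $k$. Step 1 and convexity then give, for $\alpha\in[0,1]$,
\[
\|c_k+\alpha\nabla c_k^Td_k\|\leq
\begin{cases}
(1-\frac{1-\kappa_1}2\alpha)h_k^{\max}&\textrm{in an $f$-iteration},\\
(1-\frac{1-\kappa_2}2\alpha)h_k&\textrm{in an $h$-iteration}.
\end{cases}
\]
On any set of large indices where $d_k$ is bounded, the linearization errors of $\varphi^\mu$ and $c$ are $O(\alpha^2)$ for small $\alpha$. On such a set Step 2 therefore yields
\begin{equation}\label{prog}
\begin{aligned}
\varphi_k^\mu-\varphi_{k+1}^\mu&\gtrsim p_k\min\{1,p_k,h_k^{\max}\}&&\textrm{in an $f$-iteration},\\
h_k-h_{k+1}&\gtrsim h_k\min\{1,h_k\}&&\textrm{in an $h$-iteration}.
\end{aligned}
\end{equation}
These are the line search estimates of \cite[Lemmas 3.3 and 3.4]{QC}.

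\begin{lemma}\label{feas}
Under Assumption \ref{assA}, $h_k\to0$.
\end{lemma}

\begin{proof}
On any set of large indices where $h_k$ is bounded away from zero, (A3) makes $v_k$ bounded. Then $m_k(d_k;\nu_k)\leq m_k(v_k;\nu_k)$ makes $d_k$ bounded, so \eqref{prog} applies.

Suppose that $h_k\not\to0$. Then $h_k^{\max}\downarrow\bar h>0$. In every late $h$-iteration we have $\kappa_hh_k^{\max}<\bar h$, and hence
\[
\bar h\leq h_{k+1}^{\max}=h_k-(1-\bar\kappa_h)(h_k-h_{k+1})\leq h_k .
\]
By \eqref{prog}, such an iteration reduces $h_k^{\max}$ by a fixed amount, so there are only finitely many. Thus $\varphi_k^\mu$ is eventually nonincreasing. By \eqref{prog} and $p_k\geq\sigma_1h_k^{\sigma_2}$, it decreases by a fixed amount infinitely often. This contradicts (A1).
\end{proof}

\begin{lemma}\label{crit}
Under Assumption \ref{assA}, let $x_k\to\tilde x$ along a subsequence. Let $d_k'$ minimize $m_k(\,\cdot\,;\nu_k')$ and put $p_k'=-(\nabla\varphi_k^\mu)^Td_k'$. If $h_k^2\lesssim\nu_k'$ and $\limsup p_k'\leq0$ along this subsequence, then $\tilde x$ is a KKT point of \eqref{bar}.
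\end{lemma}

\begin{proof}
By Lemma \ref{feas}, $c(\tilde x)=0$, so Lemma \ref{struct} applies at $\tilde x$. Let $\nabla c(\tilde x)^Ts=0$, and let $s_k$ be the projection of $s$ onto the null space of $A(x_k)^T$. Then $s_k\to s$, and \eqref{phi} gives $\|\nabla c_k^Ts_k\|\lesssim h_k\|s\|$. By \eqref{vbar} and $h_k^2\lesssim\nu_k'$,
\[
-p_k'\leq m_k(d_k';\nu_k')\leq m_k(\bar v_k+s_k;\nu_k')\leq\nabla\varphi^\mu(\tilde x)^Ts+C\|s\|^2+o(1),
\]
with $C$ independent of $s$. Hence $\nabla\varphi^\mu(\tilde x)^Ts+C\|s\|^2\geq0$ on the null space of $\nabla c(\tilde x)^T$. Scaling $s$ shows that $\nabla\varphi^\mu(\tilde x)$ is orthogonal to this space.
\end{proof}

\begin{theorem}\label{global}
Under Assumption \ref{assA}, $h_k\to0$ and at least one accumulation point of $\{x_k\}$ is a KKT point of \eqref{bar}.
\end{theorem}

\begin{proof}
By Lemma \ref{feas} and compactness, \eqref{vbar} holds uniformly for large $k$. Suppose that Step 1 rejects a value $\nu'$ at such an iteration, and mark the corresponding quantities with a prime. Call the rejection of the first kind if $p'\geq\sigma_1h_k^{\sigma_2}$, and then put $\tilde h=h_k^{\max}$. Otherwise it is of the second kind, and we put $\tilde h=h_k$. In both cases $\|\nabla c_k^Tt'\|\gtrsim\tilde h$. So $m_k(d';\nu')\leq m_k(\bar v_k;\nu')$ gives $\tilde h^2/\nu'\lesssim1+h_k^4/\nu'$. Since $h_k\leq\tilde h$ and $h_k\to0$, we obtain $\tilde h^2\lesssim\nu'$.

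If rejections of the second kind occur at infinitely many iterations, apply Lemma \ref{crit} to the rejected values.

Otherwise every late reduction of $\nu_k$ is of the first kind. Since $h_k^{\max}$ is nonincreasing, it follows that $\nu_k\gtrsim(h_k^{\max})^2\geq h_k^2$ for all $k$. Comparison with $\bar v_k$ now shows that $d_k$ is bounded. If there are infinitely many $h$-iterations, then $\limsup p_k\leq0$ along them. If there are finitely many, then $h_k^{\max}$ is eventually constant and \eqref{prog} gives $p_k\to0$. In both cases Lemma \ref{crit} applies with $\nu_k'=\nu_k$.
\end{proof}

\section{A lower bound for local convergence}

Fix $R\geq2$ and write $x=R\one+(u,y)$ with $u\in\R^2$ and $y\in\R$. Our example is
\begin{equation}\label{ex}
\min\ -y\quad\textrm{s.t.}\quad c=(g,\,gu)=0,\qquad g=\tfrac12(\|u\|^2+y^2-1),
\end{equation}
either with free variables or with the bounds $x\geq0$. The feasible set is a unit sphere, and the distance to it is at most $2h(x)$ everywhere. The solution $x^*$ has $u=0$ and $y=1$. We write $\lambda=(\lambda^a,\lambda^b)\in\R\times\R^2$. The least norm multiplier is $(1,0)$, and the corresponding Hessian of the Lagrangian is the identity. Finally, $|\det\nabla c|=|y|g^2$, so $\bar c=0$ whenever $yg\neq0$.

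\emph{Remark:} Theorem \ref{global} fails for exact null space steps. Start \eqref{ex} at $u=(1/2,0)$, $y=1$. While $g\neq0$, the equation $c+\nabla c^Td=0$ forces the $u$-component of $d$ to vanish. Any step length in $(0,1]$ then keeps $g>0$ and $y\in(\sqrt3/2,1]$. So the iterates stay on the line $u=(1/2,0)$, which contains no KKT point of \eqref{bar}.

\medskip
For vectors in $\R^2$, let $u\wedge s=\det(u,s)$. Define
\[
e_k=\|x_k-x^*\|,\qquad J_k=u_k\wedge\lambda_k^b,\qquad P_k=g_k|J_k| .
\]

\begin{assumption}\label{assB}
Let $\kappa_2\in(0,1)$, $M\geq2$, $\Delta>0$ and $\varepsilon\geq0$. The points $(x_k,\lambda_k)$, $0\leq k\leq N$, for problem \eqref{ex} satisfy the following.
\begin{itemize}
\item[(B1)] For $k<N$, the relations \eqref{n1}, \eqref{n2} and \eqref{force} hold with the exact Hessian $H_k$, some $\nu_k>0$, and $\|\hat z_{k+1}\|\leq\varepsilon(1+\|d_k\|)$. Also $x_{k+1}=x_k+\alpha_kd_k$ for some $\alpha_k\in(0,1]$.
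\item[(B2)] For $k\leq N$, we have $e_k\leq\Delta$ and $\|\lambda_k\|\leq M$.
\item[(B3)] $g_0>0$, $|\lambda_0^a-1|\leq1/20$, $J_0\neq0$, and either $y_0\geq1$ or $\alpha_0=1$.
\end{itemize}
\end{assumption}

With free variables we take $\varepsilon=0$. With bounds and $\Delta\leq1$ we may take
\begin{equation}\label{eps}
\varepsilon=4\bar\mu/R,
\end{equation}
where $\bar\mu$ bounds all barrier parameters and all products $x_k^{(i)}z_k^{(i)}$. This follows from \eqref{n3} and $x_k\geq(R/2)\one$. On this example, boundedness of $\lambda_k$ is equivalent to the boundedness of $H_k$ assumed in \cite{QC}.

We begin with exact identities, valid when $\bar c=0$. Write $d=(s,d_y)$ and $\hat z_+=(\xi_u,\xi_y)$, and put
\[
\gamma=u^Ts+yd_y,\qquad r=g+\gamma,\qquad w=\lambda^a+u^T\lambda^b,\qquad\beta=\lambda_+^a+u^T\lambda_+^b+s^T\lambda^b .
\]
Direct differentiation gives
\[
Hd=wd+\gamma(\lambda^b,0)+(s^T\lambda^b)(u,y),\qquad \nabla c\,\lambda_+=(\lambda_+^a+u^T\lambda_+^b)(u,y)+g(\lambda_+^b,0).
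\]
Therefore \eqref{n1} and \eqref{n2} become
\begin{gather}
\beta u+ws+\gamma\lambda^b+g\lambda_+^b=\xi_u,\label{eu}\\
\beta y+wd_y=1+\xi_y,\label{ey}\\
\nu\lambda_+^a=r,\qquad\nu\lambda_+^b=ru+gs.\label{el}
\end{gather}
Since $g$ is quadratic,
\begin{equation}\label{eg}
g_+=(1-\alpha)g+\alpha r+\tfrac12\alpha^2\|d\|^2 .
\end{equation}
Let $D=u\wedge s$. Take the wedge product of $u$ with \eqref{eu}, and of $u_+=u+\alpha s$ with the second equation in \eqref{el}. This gives the two identities on which the proof rests:
\begin{equation}\label{wr}
\Big(w+\frac{g^2}\nu\Big)D=-\gamma J+u\wedge\xi_u,\qquad\nu J_+=(g-\alpha r)D .
\end{equation}

In the next two lemmas and in Theorem \ref{lower}, all constants depend only on $\kappa_2$ and $M$, and $\Delta$ is small in terms of these two numbers. In particular $M\Delta\leq1$, so $P_k\leq g_k$ when $g_k>0$.

\begin{lemma}\label{one}
There is a constant $K\geq2$ with the following property. Assume (B1) and (B2), and let $k<N$. Suppose that
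\[
g_k>0,\qquad|\lambda_k^a-1|\leq1/20,\qquad P_k\geq\varepsilon,
\]
and that $\|u_k\|^2\leq Kg_k$ or $\alpha_k=1$. Then $|\lambda_{k+1}^a-1|\leq1/20$, $\|u_{k+1}\|^2\leq Kg_{k+1}$, and
\begin{equation}\label{regen}
g_{k+1}\gtrsim\nu_k+e_k^2,\qquad|D_k|\lesssim e_ke_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Near $x^*$ we have $e\asymp\|u\|+|g|$. By \eqref{force}, $|r|\leq\kappa_2g\sqrt{1+\|u\|^2}\leq\frac{1+\kappa_2}2g$. Hence
\begin{equation}\label{gam}
-\gamma\asymp g,\qquad g-\alpha r\asymp g .
\end{equation}
The definitions give $|d_y|\lesssim g+\Delta\|s\|$, $|\beta|\lesssim1+\|s\|$ and $w\geq9/10$. Also $\|\hat z_+\|\leq g(1+\|d\|)$. So \eqref{eu} gives $\|s\|\lesssim e+\Delta\|s\|$, and therefore $\|d\|\lesssim e$.

Now \eqref{ey} gives $\beta=1+O(e)$, and hence $\lambda_+^a=1+O(e)$. This proves the claim on $\lambda_+^a$, and \eqref{el} shows that $0<r\asymp\nu$. For small $\Delta$ we have $|\beta/w-1|\leq1/8$. Thus \eqref{eu} yields, for a constant $C_1$,
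\begin{equation}\label{us}
\|u+s\|\leq\tfrac18\|u\|+C_1g .
\end{equation}
Together with $g\lesssim|\gamma|\lesssim\|d\|$, this shows that $\|d\|\asymp e$. Since $g>r>0$, equation \eqref{eg} gives $g_+\geq r\gtrsim\nu$.

To bound $\|u_+\|^2/g_+$ we distinguish three cases.
\begin{itemize}
\item If $\alpha\geq1/2$, then \eqref{eg} gives $g_+\gtrsim e^2\gtrsim\|u_+\|^2$.
\item If $\alpha<1/2$ and $\|u\|\leq8C_1g$, then $\|u_+\|^2\lesssim g^2\lesssim g_+$, because $g_+\geq g/2$.
\item If $\alpha<1/2$ and $\|u\|>8C_1g$, then \eqref{us} gives $\|u_+\|^2\leq(1-\frac34\alpha)^2\|u\|^2\leq(1-\alpha)\|u\|^2$. Since $g_+\geq(1-\alpha)g$, the ratio $\|u\|^2/g$ does not increase.
\end{itemize}
The constants in the first two cases do not involve $K$. Taking $K$ larger than both proves $\|u_+\|^2\leq Kg_+$.

It remains to finish \eqref{regen}. If $\alpha\geq1/2$, we have seen that $g_+\gtrsim e^2$, and $|D|=|u\wedge u_+|/\alpha\leq2ee_+$. If $\alpha<1/2$, then $g_+\geq g/2\gtrsim e^2$, because $\|u\|^2\leq Kg$. In this case \eqref{us} also gives $\|u_+\|\geq\frac7{16}\|u\|-C_1g$. Hence $e\lesssim e_+$, and $|D|\lesssim e^2\lesssim ee_+$.
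\end{proof}

The penalty factor and the step length drop out of the next two estimates.

\begin{lemma}\label{two}
Under the hypotheses of Lemma \ref{one},
\[
P_{k+1}\gtrsim g_kP_k\qquad\textrm{and}\qquad P_k\lesssim e_ke_{k+1}.
\]
\end{lemma}

\begin{proof}
Since $\|d\|\leq1$, we have $|u\wedge\xi_u|\leq2\Delta\varepsilon\leq2\Delta P$. By \eqref{gam}, $|\gamma J|\asymp P$. For small $\Delta$, the identities \eqref{wr} therefore give
\[
\Big(1+\frac{g^2}\nu\Big)|D|\asymp P,\qquad|J_+|\asymp\frac{g|D|}\nu .
\]
By \eqref{regen}, $g_+\gtrsim\nu+g^2$. Hence
\[
P_+=g_+|J_+|\gtrsim(\nu+g^2)\frac{g|D|}\nu\asymp gP .
\]
Moreover $P\lesssim|D|+g|J_+|$. The second claim follows from \eqref{regen} and $|J_+|\leq Me_+$.
\end{proof}

Combining the two lemmas gives the main result.

\begin{theorem}\label{lower}
For each $\kappa_2\in(0,1)$ and $M\geq2$ there are $\Delta>0$ and $C\geq1$ with the following property. Under Assumption \ref{assB}, the number $\theta=(P_0/C)^2$ lies in $(0,1)$, and
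\[
\min\{e_k,h_k\}\geq\theta^{q^k}\qquad\textrm{for every $k\leq N$ with }\theta^{q^k}\geq\varepsilon .
\]
\end{theorem}

\begin{proof}
Note that $y_0\geq1$ implies $\|u_0\|^2\leq2g_0$. By (B3) and induction, Lemmas \ref{one} and \ref{two} apply at an iteration $k<N$ as long as $P_0,\dots,P_k\geq\varepsilon$. Over such iterations, $P_{k+1}\gtrsim g_kP_k\geq P_k^2$ and
\[
P_{k+3}\gtrsim g_{k+2}\,g_{k+1}P_{k+1}\gtrsim(e_{k+1}e_k)^2P_{k+1}\gtrsim P_k^2P_{k+1}.
\]
Put $Q_k=P_k/C$ with $C$ large. Then $Q_k\leq\min\{e_k,h_k\}<1$ and
\[
Q_{k+1}\geq Q_k^2,\qquad Q_{k+3}\geq Q_k^2Q_{k+1}.
\]
We prove $Q_k\geq\theta^{q^k}$ by induction over the indices in the statement. At index $k$, the induction hypothesis gives $P_j\geq\theta^{q^j}\geq\varepsilon$ for all $j<k$, so the inequalities ending at $Q_k$ are available. For $k\leq2$ we get $Q_k\geq\theta^{2^{k-1}}\geq\theta^{q^k}$, since $q^2>2$. For $k\geq3$ we get
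\[
Q_k\geq\theta^{2q^{k-3}+q^{k-2}}=\theta^{q^k}.\qedhere
\]
\end{proof}

The number $\theta$ depends on the starting point, but not on the penalty factors, step lengths or barrier parameters. With free variables, the theorem excludes every R-order above $q$. With bounds, take $R\geq4\bar\mu/\epsilon_{tol}$ in \eqref{eps}, where $\epsilon_{tol}\in(0,1)$. The stopping test of \cite{QC} requires $h_N\leq\epsilon_{tol}$. A run satisfying Assumption \ref{assB} can meet it only if
\[
N\geq\log_q\ln(1/\epsilon_{tol})-\log_q\ln(1/\theta).
\]

For almost all starting points, (B3) can be dropped when the steps have unit length and the penalty factors are rational. If only the Q-order is in question, \eqref{force} can be dropped too.

\begin{theorem}\label{ae}
Consider \eqref{ex} with free variables. For almost every $(x_0,\lambda_0)$, the following holds for every run with exact Hessians, unit steps and positive rational $\nu_k$, in which the matrices in \eqref{qt} are nonsingular, $x_k\to x^*$ and $\{\lambda_k\}$ is bounded.
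\begin{itemize}
\item[(1)] If \eqref{force} holds for all large $k$, then $\{e_k\}$ has no R-order above $q$.
\item[(2)] In any case, $\{e_k\}$ has no Q-order above $q$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\nu_0,\dots,\nu_k$ and iterate \eqref{n1}--\eqref{n2} with $\bar c=0$. Then $y_k$, $g_k$, $\gamma_k$ and the determinant of the matrix in \eqref{qt} are rational functions of $(x_0,\lambda_0)$. None of them is identically zero. Indeed, take $u_0=0$, $\lambda_0=(1,0)$ and let $y_0\to\infty$. Then $u$ and $\lambda^b$ stay zero, the matrix is $wI+\nu^{-1}\operatorname{diag}(g^2,g^2,y^2)$, and inductively
\[
d_y=\frac{1-yg/\nu}{w+y^2/\nu}\sim-\frac y2,\qquad\lambda_+^a=\frac{1-wd_y}y=O(1).
\]
There are countably many finite rational sequences. So, outside a null set of starting points, $J_0\neq0$ and $y_kg_k\gamma_k\neq0$ for all $k$ and all choices of the penalty factors. In particular $\bar c_k=0$. For $\alpha=1$ we have $g-\alpha r=-\gamma$, so \eqref{wr} shows that $J_k\neq0$ for all $k$.

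Since $d_k\to0$, equation \eqref{ey} gives $\lambda_k^a\to1$. By \eqref{el} and \eqref{eg},
\begin{equation}\label{tail}
g_{k+1}\gtrsim\nu_k+\|d_k\|^2\qquad\textrm{for large }k .
\end{equation}
In case (1), a tail of the run therefore satisfies Assumption \ref{assB} with $\varepsilon=0$, and Theorem \ref{lower} applies.

For (2), suppose that $e_{k+1}\lesssim e_k^{q'}$ with $q'>q$. Then $\|d_k\|\asymp e_k$, so \eqref{tail} gives $h_{k+1}\gtrsim e_k^2$. Using \eqref{tail} again, and $(q')^2>2$, we get
\[
\|\nabla c_{k+1}^Tt_{k+1}\|=\nu_{k+1}\|\lambda_{k+2}\|\lesssim g_{k+2}\lesssim e_{k+2}\lesssim e_k^{(q')^2}=o(h_{k+1}).
\]
Thus \eqref{force} holds for all large $k$. Since Q-order $q'$ implies R-order $q'$, this contradicts (1).
\end{proof}

\section{Attainment of the lower bound}

We return to the general problem \eqref{nlp}, with exact Hessians. The results of this section also hold for free variables, on deleting $z$ and $\mu$.

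\begin{assumption}\label{assC}
The point $x^*$ is a KKT point of \eqref{nlp} with the following properties.
\begin{itemize}
\item[(C1)] The error bound holds at $x^*$.
\item[(C2)] In the notation of Lemma \ref{struct}, the columns of $A(x^*)$ and the gradients of the active bounds are linearly independent. The multipliers $z^*$ and $\lambda^*=(\lambda^{a*},0)$, which are then unique, satisfy $x^*+z^*>0$.
\item[(C3)] The Hessian $H^*$ of $f+(\lambda^*)^Tc$ at $x^*$ is positive definite on the orthogonal complement of the vectors in (C2).
\end{itemize}
\end{assumption}

Thus $\lambda^*$ is the least norm multiplier. We measure the errors by
\[
E=\|(x,z)-(x^*,z^*)\|,\qquad\eta=\|\lambda^a-\lambda^{a*}\|,\qquad\ell=\|\lambda^b\|,
\]
and note that $h\lesssim E$. Implied constants now depend only on the problem.

\begin{lemma}\label{step}
Under Assumption \ref{assC} there is $\Delta>0$ with the following property. Suppose that $(x,z)>0$, $0<\mu\leq\nu$ and $\max\{E,\eta,\ell,\nu,hE/\nu\}\leq\Delta$. Then the matrix in \eqref{qt} is positive definite. With
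\[
T=\nu+E(E+\eta)+h\ell+h^2E/\nu,
\]
the point $(x_+,\lambda_+,z_+)=(x+d,\lambda_+,\hat z_+)$ satisfies
\begin{gather}
E_+\lesssim T,\qquad\eta_+\lesssim E+T,\qquad\ell_+\lesssim E+h(E+T)/\nu,\label{s1}\\
\|c_+-\nu\lambda_+\|+\|X_+z_+-\mu\one\|\lesssim(E+T)^2.\label{s2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Pi$ be the coordinate projection onto the active variables. By (C3), the matrix $H^*+S(A(x^*)A(x^*)^T+\Pi)$ is positive definite for some large $S$, and so is $H+S(AA^T+\Pi)$ for small $\Delta$. By strict complementarity, $X^{-1}Z\succeq S\Pi$ for small $\Delta$. Also $\nu^{-1}\nabla c\nabla c^T\succeq SAA^T$. This proves positive definiteness.

Let $F(x,\lambda^a,z)=(\nabla f+A\lambda^a-z,\ c^a,\ Xz)$ and $\mathbf w^*=(x^*,\lambda^{a*},z^*)$. The Jacobian $F'(\mathbf w^*)$ is nonsingular. Indeed, for a vector in its kernel, strict complementarity makes the $x$-part vanish on the active indices and the $z$-part on the others. Then (C3) makes the $x$-part zero, and (C2) makes the rest zero.

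We view the step as a perturbed Newton step for $F$. Put $\psi=\Phi^T\lambda^b$, so that $(\lambda^b)^Tc^b=\psi^Tc^a$. Then $\|\psi\|\lesssim\ell E$, and the first two derivatives of $\psi$ are $O(\ell)$. Therefore
\[
\nabla^2(\psi^Tc^a)\,d=A\nabla\psi^Td+\nabla\psi\,A^Td+O(\ell E\|d\|).
\]
We collect the terms in the range of $A$ into
\begin{equation}\label{tl}
\tilde\lambda=\lambda_+^a+\Phi^T\lambda_+^b+\nabla\psi^Td .
\end{equation}
With $\mathbf w=(x,\lambda^a,z)$ and $\mathbf w_+=(x_+,\tilde\lambda,z_+)$, the equations \eqref{n1}--\eqref{n3} and \eqref{phi} give
\[
F(\mathbf w)+F'(\mathbf w)(\mathbf w_+-\mathbf w)=(\xi,\ \nu\lambda_+^a+\bar c^a,\ \mu\one),\qquad\|\xi\|\lesssim h\ell_++\ell\|A^Td\|+\ell E\|d\| .
\]
Since $F$ is affine in $\lambda^a$, Taylor's formula gives $\|F(\mathbf w)+F'(\mathbf w)(\mathbf w^*-\mathbf w)\|\lesssim E(E+\eta)$.

Let $Y=\|\mathbf w_+-\mathbf w^*\|$ and $\Lambda=\|\lambda_+^a\|$. Then $\|d\|\leq E+Y$, and \eqref{n2} gives $\|A^Td\|\lesssim h+\nu\Lambda$. As $F'(\mathbf w)^{-1}$ is bounded and $\|\bar c\|\lesssim h^2$,
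\begin{equation}\label{Y}
Y\lesssim E(E+\eta)+\nu(1+\Lambda)+h\ell_++h\ell+\ell EY .
\end{equation}
The second block of \eqref{n2} reads $\nu\lambda_+^b=\Phi(\nu\lambda_+^a+\bar c^a)+B^Td-\bar c^b$. Hence
\begin{equation}\label{ell}
\ell_+\lesssim E\Lambda+h(E+Y)/\nu .
\end{equation}
From \eqref{tl}, \eqref{ell} and $hE/\nu\leq\Delta$ we get $\eta_+\lesssim Y+E+E^2\Lambda$. For small $\Delta$ this implies $\Lambda\lesssim1+Y$ and $\eta_+\lesssim Y+E$.

Substitute these bounds and \eqref{ell} into \eqref{Y}. Since $h^2/\nu\lesssim\Delta$, the result is $Y\lesssim T+\Delta Y$. Hence $Y\lesssim T$, and \eqref{s1} follows. Finally, \eqref{n2} and \eqref{n3} give
\[
c_+=\nu\lambda_++\bar c+O(\|d\|^2),\qquad x_+^{(i)}z_+^{(i)}=\mu+d^{(i)}(z_+^{(i)}-z^{(i)}),
\]
which imply \eqref{s2}.
\end{proof}

\begin{theorem}\label{upper}
Let Assumption \ref{assC} hold. Choose $\kappa>0$ sufficiently small, and then $\vartheta>0$ sufficiently small. Put $\omega_k=\vartheta^{q^k}$ for $k\geq-2$, and take any
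\[
\nu_k\in[\kappa\omega_k^2,\,2\kappa\omega_k^2],\qquad\mu_k=\kappa^{1/2}\nu_k .
\]
Let $(x_0,\lambda_0,z_0)$ be sufficiently close to $(x^*,\lambda^*,z^*)$, with $(x_0,z_0)>0$. Then the iteration \eqref{n1}--\eqref{n3} with exact Hessians, $\mu=\mu_k$, unit steps and $z_{k+1}=\hat z_{k+1}$ is well defined, and the following hold.
\begin{itemize}
\item[(1)] $E_k\leq\kappa\vartheta^{q^k}$ for all $k$, and $\lambda_k\to\lambda^*$ with R-order $q$.
\item[(2)] $(x_k,z_k)>0$, the unit step satisfies $x_{k+1}\geq(1-\tau)x_k$ with $\tau=1-\mu_k$, and the reset in Step 3 leaves $\hat z_{k+1}$ unchanged.
\item[(3)] If $\lambda^*\neq0$, then each iteration $k\geq1$ is an $h$-iteration. In particular it satisfies \eqref{force}, and Step 2 accepts its unit step.
\end{itemize}
\end{theorem}

\begin{proof}
We prove by induction that $(x_k,z_k)>0$ and
\begin{equation}\label{ind}
E_k\leq\kappa\omega_k,\qquad h_k\leq\kappa^{3/4}\omega_{k-1}^2,\qquad\eta_k\leq\omega_{k-1},\qquad\ell_k\leq\kappa^{1/2}\omega_{k-2}^2/\omega_{k-1}.
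\end{equation}
For $k=0$ these inequalities hold in a neighborhood of the solution. Since $\omega_{k-2}^2/\omega_{k-1}=\omega_{k-2}^{2-q}$, they imply (1).

Assume \eqref{ind} at index $k$. Then $h_kE_k/\nu_k\leq\kappa^{3/4}\omega_{k-1}^2/\omega_k\leq\kappa^{3/4}$, so Lemma \ref{step} applies. The decisive term of $T_k$ is
\[
h_k\ell_k\leq\kappa^{5/4}\omega_{k-1}\omega_{k-2}^2=\kappa^{5/4}\omega_{k+1},
\]
where the equality is $q+2=q^3$. Since $4-q>q^2$ and $1+q>q^2$, the other terms satisfy, for small $\vartheta$,
\[
\frac{h_k^2E_k}{\nu_k}\leq\kappa^{3/2}\omega_{k-1}^{4-q}\leq\kappa^{5/4}\omega_{k+1},\qquad
\nu_k+E_k(E_k+\eta_k)\leq4\kappa\,\omega_{k-1}^{1+q}\leq\kappa^{5/4}\omega_{k+1}.
\]
Thus $T_k\leq3\kappa^{5/4}\omega_{k+1}$ and $E_k+T_k\leq2\kappa\omega_k$. Lemma \ref{step} now gives
\begin{gather}
E_{k+1}\lesssim\kappa^{5/4}\omega_{k+1},\qquad\eta_{k+1}\lesssim\kappa\omega_k,\qquad\ell_{k+1}\lesssim\kappa^{3/4}\omega_{k-1}^2/\omega_k,\label{i1}\\
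\|c_{k+1}-\nu_k\lambda_{k+1}\|\lesssim\kappa\nu_k,\qquad\|X_{k+1}z_{k+1}-\mu_k\one\|\lesssim\kappa^{1/2}\mu_k.\label{i2}
\end{gather}
In particular $h_{k+1}\lesssim\kappa\omega_k^2$. The implied constants do not depend on $\kappa$ or $\vartheta$, so \eqref{ind} holds at index $k+1$ for small $\kappa$.

By \eqref{i2}, each product $x_{k+1}^{(i)}z_{k+1}^{(i)}$ lies in $[\mu_k/\kappa_\sigma,\kappa_\sigma\mu_k]$. By strict complementarity one of its factors is positive, so both are. This completes the induction. For an active index, $x_{k+1}^{(i)}\asymp\mu_k$ and $x_k^{(i)}\leq E_k$ is small, so $x_{k+1}^{(i)}\geq\mu_kx_k^{(i)}$. For an inactive index, both values are close to $x^{*(i)}>0$ and the same inequality holds. This proves (2).

For (3), let $k\geq1$. By \eqref{i1} and \eqref{i2},
\[
\lambda_{k+1}=\lambda^*+O(\kappa^{1/2}),\qquad c_k=\nu_{k-1}\big(\lambda^*+O(\kappa^{1/2})\big),
\]
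so $h_k\asymp\nu_{k-1}$. For small $\vartheta$ we have $\nu_k\leq\kappa\nu_{k-1}$. Hence
\[
\|\nabla c_k^Tt_k\|+\|\bar c_k\|+h_{k+1}\lesssim\kappa h_k .
\]
This gives \eqref{force} and $h_{k+1}\leq(1-\rho)h_k$.

It remains to check the type of the iteration. By \eqref{n1} and \eqref{n3},
\[
p_k=d_k^TH_kd_k+d_k^TX_k^{-1}Z_kd_k+\lambda_{k+1}^T\nabla c_k^Td_k .
\]
The first term is $O(\kappa^2\omega_k^2)=O(\kappa\nu_{k-1})$. Next, $|d_k^{(i)}|\leq x_k^{(i)}$ for all $i$. For inactive indices this holds because $d_k$ is small, and for active ones because $x_k^{(i)}\asymp\mu_{k-1}$ and $0<x_{k+1}^{(i)}\lesssim\kappa\mu_{k-1}$. So the second term is at most $x_k^Tz_k\lesssim\kappa^{1/2}\nu_{k-1}$. By \eqref{n2}, the third term equals $-\nu_{k-1}(\|\lambda^*\|^2+O(\kappa^{1/2}))$. Hence $p_k<0$ for small $\kappa$.
\end{proof}

\section{Further remarks}

The penalty factors in Theorem \ref{upper} may be powers of two, and problem \eqref{ex} satisfies Assumption \ref{assC} with $\lambda^*\neq0$. So Theorems \ref{ae} and \ref{upper} concern the same class of runs: free variables, exact Hessians, unit steps, rational penalty factors, bounded multipliers, and \eqref{force} for all large $k$. Within this class, $q$ is exactly the best R-order that can be guaranteed locally on problems satisfying Assumption \ref{assC} with $\lambda^*\neq0$.

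Three limitations should be noted. First, Theorem \ref{upper} is local, and it replaces the halving rule and the outer loop of \cite{QC} by a schedule whose constants depend on the problem. Second, in the presence of bounds, our lower bound is proved only down to the accuracy \eqref{eps}. Third, without \eqref{force} we bound the Q-order but not the R-order.

The lower bound does not cover changes to the step itself, such as second order corrections or other multiplier estimates. In particular, for free variables and $\bar c_k=0$, replacing $\nu_k\lambda_{k+1}$ in \eqref{n2} by $\nu_k(\lambda_{k+1}-\lambda_k)$ gives the stabilized SQP step. With $\nu_k$ of the size of the KKT residual, that step converges quadratically near the solution of \eqref{ex} \cite{Hager,FS}.

\begin{thebibliography}{99}

\bibitem{ABOP} P. Armand, J. Benoist, R. Omheni and V. Pateloup. Study of a primal-dual algorithm for equality constrained minimization. \emph{Comput. Optim. Appl.}, 59:405--433, 2014.

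\bibitem{BI} R. Behling and A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. \emph{Math. Program.}, 137:155--165, 2013.

\bibitem{Biggs} M. C. Biggs. Constrained minimization using recursive equality quadratic programming. In F. A. Lootsma, editor, \emph{Numerical Methods for Non-linear Optimization}. Academic Press, 1972.

\bibitem{FS} D. Fern\'andez and M. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. \emph{Math. Program.}, 125:47--73, 2010.

\bibitem{FG} A. Forsgren and P. E. Gill. Primal-dual interior methods for nonconvex nonlinear programming. \emph{SIAM J. Optim.}, 8:1132--1152, 1998.

\bibitem{Gould} N. I. M. Gould. On the convergence of a sequential penalty function method for constrained minimization. \emph{SIAM J. Numer. Anal.}, 26:107--128, 1989.

\bibitem{GT} N. I. M. Gould and Ph. L. Toint. Nonlinear programming without a penalty function or a filter. \emph{Math. Program.}, 122:155--196, 2010.

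\bibitem{Hager} W. W. Hager. Stabilized sequential quadratic programming. \emph{Comput. Optim. Appl.}, 12:253--273, 1999.

\bibitem{Omo} E. O. Omojokun. \emph{Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints}. PhD thesis, University of Colorado, Boulder, 1989.

\bibitem{QC} S. Qiu and Z. Chen. An interior point method for nonlinear optimization with a quasi-tangential subproblem. arXiv:1509.02585, 2015.

\bibitem{Wright} S. J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. \emph{Comput. Optim. Appl.}, 11:253--275, 1998.

\bibitem{WWH} Y. Wu, Y. Wang and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.

\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg--Marquardt method. \emph{Computing Suppl.}, 15:239--249, 2001.

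\end{thebibliography}

\end{document}
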